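\documentclass[aps,pra,onecolumn,11pt]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defin}{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\perr}{p_{\mathrm{err}}}
\newcommand{\xb}{\xi_{\mathrm{blk}}}
\newcommand{\xf}{\xi_{\mathrm{fb}}}
\newcommand{\xs}{\xi_{\mathrm{scr}}}

\begin{document}

\title{Sharp Idler Thresholds for Block and Feedback Protocols in Environment Localisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Environment localisation is the task of finding the one channel, among $m$ phase-insensitive Gaussian channels of equal transmissivity, whose noise differs from the rest. Its optimal error exponent is approached by entangling every signal with a stored idler. We determine how much of this assistance is needed, for channels with non-zero excess noise, probes of unconstrained energy and $m\to\infty$. For block protocols, in which different uses of a channel are probed by independent states, we prove that the optimum is reached if and only if the idler entanglement per channel use is at least minus the Holevo--Werner coherent information of the background. For idler-free protocols that measure after every round and feed the outcome back, we prove that the optimum is never reached over an antidegradable background, and we give a regularised formula for the best exponent over every other background. For additive background noise $\nu_B$ and a less noisy target, this yields two exact thresholds: block protocols can dispense with idlers precisely when $\nu_B\le 1/e$, and feedback protocols precisely when $\nu_B<1/2$. In that setting, at higher noise, block protocols need a number of idler qubits proportional to $m$, whereas with feedback a number of idlers independent of $m$ comes arbitrarily close to the optimum.
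\end{abstract}

\maketitle

Channel position finding (CPF) asks for the location of one target channel in a pattern of $m$ channels, or pixels, whose other members are identical background channels~\cite{ZP}. When the channels are bosonic and differ only in their noise, the task is called environment localisation. Its ultimate performance is known. It is approached without adaptivity, by sending half of a strongly squeezed two-mode squeezed vacuum (TMSV) through each pixel and keeping the other half as an idler~\cite{PZP,TW}.

Keeping idlers requires a quantum memory, and this has prompted a search for idler-free strategies~\cite{PBZP,HP1,HP2}. In particular, Harney and Pirandola~\cite{HP2} analysed dynamic protocols, which spread entangled Gaussian states over overlapping sets of pixels. They found that these protocols behave somewhat like error-correcting codes, and can come close to idler-assisted performance, but they could certify an advantage in environment localisation only at low noise. Those results concern particular probes. They leave open whether a better probe could remove the idlers at no cost, and whether the failure at higher noise is fundamental.

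Here we answer both questions for the error exponent of large patterns, allowing arbitrary probe states of any finite energy. We first consider block protocols, which are non-adaptive and do not entangle different uses of a pixel. The least idler entanglement per channel use with which they reach the ultimate exponent is exactly $\max\{r_*,0\}$, where $-r_*$ is the Holevo--Werner coherent information of the background (Theorem~\ref{th:block}). The point $r_*=0$ was recently shown not to be the threshold for quantum communication~\cite{Mele,Ahmed}. It is nevertheless the exact threshold for this sensing task.

We then consider protocols that measure after every round and adapt the next probe. Feedback does not improve the exponent when idlers are free, but it does when they are forbidden, because pixels that look like background can carry the idlers of the few that do not. We determine the optimal idler-free exponent, up to one regularised quantity, whenever the background is not antidegradable, and prove a gap to the ultimate limit whenever it is (Theorem~\ref{th:fb}). For additive noise and a target less noisy than the background, the regularised quantity drops out, leaving the thresholds $1/e$ and $1/2$ (Corollary~\ref{cor:add}).

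The main new ingredients are the converse bounds, which hold uniformly in the probe energy, and the feedback protocol. The constructions draw on earlier ideas. The block construction is an application of state merging~\cite{HOW}. Positive coherent information plays a similar role in quantum identification~\cite{HW}. Grid states sense both quadratures of a displacement without an idler~\cite{DTW}, and $1/e$ is the threshold of the lattice codes of Ref.~\cite{HaPr}. Error-corrected probes replace a small ancilla in Ref.~\cite{ZMJ}, and feedback is known to help in classical multi-hypothesis testing~\cite{NAV}. Lower bounds for idler-free sensing are known for learning tasks~\cite{Oh,ParkOh}, where they concern sample complexity rather than a noise threshold.

Section~\ref{sec:pre} sets out the model and the known results that we use, and Section~\ref{sec:prot} defines the protocols. Section~\ref{sec:meth} states four lemmas, which are proved in the appendices. Section~\ref{sec:res} contains the theorems, and Section~\ref{sec:out} discusses what remains open.

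\section{Preliminaries\label{sec:pre}}

\subsection{Bosonic Gaussian Patterns}

Logarithms are natural, and $g(x)=(x+1)\ln(x+1)-x\ln x$ is the entropy of the thermal state $\theta_x$ with $x$ photons. The quadratures of an operator or complex number $z$ are $z^{(1)}=(z+z^\dagger)/\sqrt2$ and $z^{(2)}=(z-z^\dagger)/(i\sqrt2)$.

Every pixel has the same transmissivity $\tau>0$, and maps its input mode $a$ to
\begin{equation}
b=\sqrt\tau\,a+f(z),\qquad
f(z)=\begin{cases}\sqrt{1-\tau}\,z,&\tau<1,\\ z,&\tau=1,\\ \sqrt{\tau-1}\,z^\dagger,&\tau>1.\end{cases}
\end{equation}
For $\tau\ne1$, the noise $z$ is a mode in the state $\theta_n$. For $\tau=1$, it is a circular complex Gaussian variable with $\E|z|^2=n$. Covariance matrices transform as $V\mapsto\tau V+\nu I$, where $\nu=|1-\tau|(n+\frac12)$ for $\tau\ne1$ and $\nu=n$ for $\tau=1$. The last case is the additive-noise channel $\mc N_\nu$. The background and target have $n=n_B$ and $n=n_T$. We assume throughout that $n_B,n_T>0$ and $n_B\ne n_T$, and that the target position is uniform among $m\ge2$ pixels.

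The \emph{noise configuration} $u$ lists the photon numbers of the noise modes if $\tau\ne1$, and the values of $z$ if $\tau=1$. Given $u$, the evolution is an isometry that does not depend on the target position. The noise energy $w=z^\dagger z$ of a pixel has a geometric or exponential law, $P_B(w)\propto e^{-\beta_Bw}$ or $P_T(w)\propto e^{-\beta_Tw}$.

Purifying the noise gives a Gaussian isometry from the input $A$ to the output $O$ and an environment $E$, on which $u$ can be measured. For $\tau=1$ we take $E=L^2(\mathbb C)$, with $z$ acting by multiplication and the interaction $\exp(za^\dagger-\bar za)$. In the Heisenberg picture, the operator
\begin{equation}
h=a-\sqrt\tau\,b=\frac{(1-\tau)b-f(z)}{\sqrt\tau}\label{eq:h}
\end{equation}
acts on $E$ alone. Indeed, in the three cases it equals $\sqrt{1-\tau}\,d$, $-z$ and $-\sqrt{\tau-1}\,d^\dagger$, where $d$ is the discarded output port. Hence an input displacement $e^{ixa^{(\mu)}}$ acts as $e^{ix\sqrt\tau b^{(\mu)}}\otimes e^{ixh^{(\mu)}}$ on $OE$.

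\subsection{The Ultimate Limit}

No protocol can outperform an observer who sees $u$. If each pixel is used $M$ times, the Chernoff bound gives this observer the error probability $e^{-M\xi_\infty+o(M)}$, where
\begin{equation}
\xi_\infty=-2\ln F,\qquad F=\int\!\sqrt{P_BP_T}=\begin{cases}\big[\sqrt{(n_B+1)(n_T+1)}-\sqrt{n_Bn_T}\big]^{-1},&\tau\ne1,\\ 2\sqrt{n_Bn_T}/(n_B+n_T),&\tau=1.\end{cases}
\end{equation}
The integral is a sum when $\tau\ne1$. TMSV probes with one idler per pixel approach this ultimate exponent as the squeezing grows~\cite{PZP,TW}.

\subsection{Coherent Information and Antidegradability}

We use three known facts.
\begin{itemize}
\item[(F1)] For the background channel with input $\theta_N$, the difference $S(E)-S(O)$ tends, as $N\to\infty$, to~\cite{HoWe}
\begin{equation}
r_*=\begin{cases}g(n_B)+\ln(|1-\tau|/\tau),&\tau\ne1,\\ \ln(e\nu_B),&\tau=1.\end{cases}\label{eq:rstar}
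\end{equation}
\item[(F2)] If $\mc G$ is a phase-insensitive Gaussian channel of transmissivity $\tau'>0$, then $S(\mc G^{\otimes\ell}(\rho))\ge S(\rho)+\ell\ln\tau'$ for every state $\rho$ of finite entropy~\cite{Hol}.
\item[(F3)] The background is antidegradable, meaning that its output can be obtained from its environment by a fixed channel, if and only if $\nu_B\ge\tau/2$~\cite{LKAW}. Otherwise its quantum capacity $Q$ is positive~\cite[Theorem 4]{Mele}; see also Ref.~\cite{Ahmed}.
\end{itemize}
At any rate below $Q$, quantum states can be transmitted with vanishing error, together with their entanglement with a reference. Truncating the encoder makes the code states have finite energy. Since $g(n)>\ln(2n+1)$ for $n>0$, and $e>2$, every antidegradable background has $r_*>0$.

\section{Idler-Limited Multi-Channel Discrimination\label{sec:prot}}

\subsection{Block Protocols}

A \emph{probe} on a domain $s\subseteq\{1,\dots,m\}$ is a pure state $\psi$ of one signal mode for each pixel of $s$ and an idler $R$. Its mean signal energy is finite but otherwise unrestricted.

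\begin{defin}
A block protocol with $M$ uses is a list of probes such that every pixel lies in exactly $M$ of their domains. The tensor product of the probes is sent, and an arbitrary joint measurement is made on all outputs and idlers. The idler rate is the sum of the entanglement entropies $S(R)$ of the probes, divided by $mM$. We write
\begin{equation}
\xb(m,r)=\limsup_{M\to\infty}-\frac1M\ln\inf\perr,
\end{equation}
where the infimum is over block protocols of idler rate at most $r$.
\end{defin}

The case $r=0$ is idler-free. Mixed probes offer nothing more at a given idler dimension, since $\perr$ is linear in each probe and $S(R)\le\ln\dim R$. The definition therefore covers the fixed and dynamic protocols of Refs.~\cite{HP1,HP2} that use all pixels equally often, including the nearest-neighbour protocols.

\subsection{Feedback Protocols}

\begin{defin}
A feedback protocol with $K$ idlers has $M$ rounds. In each round, a finite-energy state of $m$ signal modes and at most $K$ idler modes is prepared, the signals are sent through the pattern, and all modes are measured. The state and measurement may depend on earlier outcomes and on random choices. The optimal exponent, defined as above, is $\xf(m,K)$.
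\end{defin}

A \emph{screening test} is one idler-free round on $\ell$ pixels, with its random choices included in the outcome. Let $p_0$ be the law of the outcome when all $\ell$ pixels are background, and $p_k$ its law when pixel $k$ is the target. The screening exponent is
\begin{equation}
\xs=\sup_{\ell}\ \sup_{\text{tests}}\ \frac1\ell\sum_{k=1}^\ell D(p_0\|p_k),\label{eq:scr}
\end{equation}
where $D$ is the relative entropy. It is at most $D(P_B\|P_T)$ by data processing.

\section{Analytical Methods\label{sec:meth}}

\subsection{The Entanglement Needed to Estimate Noise}

Send a probe through background channels only, and let $\Psi$ be the resulting pure state of outputs, idler and environments. For each pixel $k$ in the domain, define
\begin{equation}
\delta_{k,\mu}=\inf_Y\big\|(Y-h_k^{(\mu)})\Psi\big\|^2,\qquad \delta_k=\delta_{k,1}+\delta_{k,2},
\end{equation}
where $Y$ ranges over bounded self-adjoint operators on the outputs and idler. By Eq.~(\ref{eq:h}), $\delta_k$ measures how well the receiver can estimate each quadrature of the noise added at pixel $k$. Our first lemma shows that, when $r_*>0$, good estimates at most pixels require an extensive idler.

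\begin{lemma}\label{lem:ent}
There are numbers $r_L$, defined for all sufficiently large $L$ and depending only on the background channel, such that $r_L\to r_*$ as $L\to\infty$ and every probe satisfies
\begin{equation}
S(R)\ge\sum_{k\in s}\big[r_L-2g(L\delta_k/2)\big].
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:ent}.

\subsection{From Discrimination to Estimation}

To compare two target positions $i\ne j$, we use an \emph{auxiliary pattern}, in which both $i$ and $j$ have the noise law $P_*=\sqrt{P_BP_T}/F$ and all other pixels are background. Let $D_\alpha(\omega\|\rho)=(\alpha-1)^{-1}\ln Q_\alpha(\omega\|\rho)$, with $Q_\alpha=\Tr\omega^\alpha\rho^{1-\alpha}$, be the Petz--R\'enyi divergence. We always take $1<\alpha\le3/2$. Then $D_\alpha$ is additive and obeys data processing~\cite{Petz}, and
\begin{equation}
\xi_\alpha=D_\alpha(P_*\|P_B)+D_\alpha(P_*\|P_T)
\end{equation}
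is finite and tends to $\xi_\infty$ as $\alpha\downarrow1$.

Let $\omega$, $\rho_i$ and $\rho_j$ be the final states of a protocol for the auxiliary pattern and for the two target positions. One of the events ``the answer is not $i$'' and ``the answer is $i$'' has probability at least $1/2$ in $\omega$. Data processing then gives
\begin{equation}
\perr\ge\frac{2^{-\alpha/(\alpha-1)}}{m}\exp\Big[-\max_{k\in\{i,j\}}D_\alpha(\omega\|\rho_k)\Big].\label{eq:test}
\end{equation}

Only the noise energies carry information about the target. The next lemma shows that a nearly optimal probe must nevertheless reveal both noise quadratures.

\begin{lemma}\label{lem:gap}
There are constants $c>0$ and $\kappa\ge1$, depending only on $\tau,n_B,n_T$, with the following property. Consider a probe whose domain contains $i$, and any pixel $j\ne i$. Let $\omega$ and $q$ be its output state, including the idler, and its law of $u$ for the auxiliary pattern. Let $\rho$ and $p$ be the same objects for a target at $i$, or for a target at $j$. Then
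\begin{equation}
D_\alpha(q\|p)-D_\alpha(\omega\|\rho)\ge c\,\delta_i^\kappa.\label{eq:gap}
\end{equation}
If the probe has no idler and the background is antidegradable, the left-hand side is at least $c$.
\end{lemma}

The proof is in Appendix~\ref{app:gap}.

\subsection{Reading the Noise Energy}

A probe and a measurement \emph{$\eta$-read} pixel $k$ if they return a number $\hat w_k$ with $\Pr(|\hat w_k-w_k|>\eta)\le\eta$ when all pixels are background. For any $\eta>0$, a sufficiently squeezed TMSV with its idler $\eta$-reads a pixel. This fact and the following lemmas are proved in Appendix~\ref{app:read}.

\begin{lemma}\label{lem:score}
For every $\epsilon>0$ there are $\eta>0$ and a bounded function $\sigma$, independent of $m$ and of the probe, with the following property. Suppose that a measurement $\eta$-reads a set of pixels. Give these the scores $X_k=\sigma(\hat w_k)$, and the others $X_k=0$. If the target is at $i$ and $j\ne i$, then
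\begin{equation}
\E\,e^{X_j-X_i}\le(Fe^\epsilon)^{l},
\end{equation}
where $l\in\{0,1,2\}$ is the number of read pixels among $i$ and $j$.
\end{lemma}

\begin{lemma}\label{lem:merge}
Let $\eta>0$, $r\ge0$ and $r>r_*$. For all large $m$, some probe with $\dim R\le e^{rm}$ admits a measurement that $\eta$-reads each of the $m$ pixels.
\end{lemma}

\section{Results\label{sec:res}}

\subsection{The Idler Cost of Block Protocols}

\begin{theorem}\label{th:block}
Let $\tau>0$, let $n_B,n_T>0$ be distinct, and let $r\ge0$. Define $r_*$ by Eq.~(\ref{eq:rstar}).
\begin{itemize}
\item[(i)] If $r<r_*$, there is $\gamma>0$ such that $\xb(m,r)\le\xi_\infty-\gamma$ for every $m\ge2$.
\item[(ii)] If $r\ge r_*$, then $\lim_{m\to\infty}\xb(m,r)=\xi_\infty$.
\end{itemize}
In particular, idler-free block protocols reach the ultimate exponent as $m\to\infty$ if and only if $r_*\le0$.
\end{theorem}

\begin{proof}
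(i) Fix $L$ with $r_L>r$. Let $\bar\delta$ be the mean of $\delta_k$ over the $mM$ channel uses of a protocol. Summing Lemma~\ref{lem:ent} over the probes and using the concavity of $g$ gives $2g(L\bar\delta/2)\ge r_L-r$. Hence $\bar\delta\ge\delta_0$ for some $\delta_0>0$ that does not depend on $m$, $M$ or the protocol.

Choose a pixel $i$ for which the mean of $\delta_i$ over its $M$ uses is at least $\delta_0$, and any $j\ne i$. Apply Lemma~\ref{lem:gap} to the probes containing $i$, and data processing to the rest. The classical divergences $D_\alpha(q\|p)$ add up to $M\xi_\alpha$. By the convexity of $\delta^\kappa$, both divergences in Eq.~(\ref{eq:test}) are therefore at most $M(\xi_\alpha-c\delta_0^\kappa)$. Letting $M\to\infty$ and then $\alpha\downarrow1$ proves the claim with $\gamma=c\delta_0^\kappa$.

(ii) Suppose first that $r>r_*$. Take $\eta$ from Lemma~\ref{lem:score}, repeat the probe of Lemma~\ref{lem:merge} $M$ times, and select the pixel with the highest total score. Markov's inequality and the union bound give $\perr\le(m-1)(Fe^\epsilon)^{2M}$. Thus $\xb(m,r)\ge\xi_\infty-2\epsilon$ for all large $m$.

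If $r=r_*>0$, use a probe of rate $r'>r_*$ in a fraction $r_*/r'$ of the repetitions and the vacuum in the others. Then let $r'\downarrow r_*$.

If $r=r_*=0$, then $Q>0$ by (F3). Apply Lemma~\ref{lem:merge} to $\lfloor(1-\epsilon)m\rfloor$ pixels with a rate $0<r'<\epsilon Q$, encode the idler, and send it through the remaining pixels. For large $m$ the decoding error is negligible, so this idler-free probe reads the first set of pixels to any prescribed accuracy. Shift the pixels cyclically between repetitions. Lemma~\ref{lem:score} then gives an exponent of at least $(1-\epsilon-1/m)(\xi_\infty-2\epsilon)$.
\end{proof}

The cost does not depend on the target noise. Part (i) holds for all probes, Gaussian or not, and no increase in energy closes the gap.

\subsection{The Effect of Feedback}

\begin{theorem}\label{th:fb}
Let $\tau>0$ and let $n_B,n_T>0$ be distinct.
\begin{itemize}
\item[(i)] If $\nu_B\ge\tau/2$, there is $\gamma>0$ such that $\xf(m,0)\le\xi_\infty-\gamma$ for every $m\ge2$.
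\item[(ii)] If $\nu_B<\tau/2$, then $\lim_{m\to\infty}\xf(m,0)=\min\{\xi_\infty,\xs\}$.
\item[(iii)] In either case, for every $\epsilon>0$ there is $K$ such that $\xf(m,K)\ge\min\{\xi_\infty,\xs\}-\epsilon$ for every $m\ge2$.
\end{itemize}
In particular, idler-free feedback protocols reach the ultimate exponent as $m\to\infty$ if and only if the background is not antidegradable and $\xs\ge\xi_\infty$.
\end{theorem}

\begin{proof}
For (i), fix any $i\ne j$. We may take every probe to be pure, by recording in the transcript which component of a mixture was sent. By the last statement of Lemma~\ref{lem:gap} and data processing, the outcome of any round, given any history, has $Q_\alpha\le e^{(\alpha-1)(\xi_\alpha-c)}$ between the auxiliary pattern and either target position. Summing over outcomes from the last round to the first gives $D_\alpha\le M(\xi_\alpha-c)$ for the whole transcript. Equation~(\ref{eq:test}) proves (i) with $\gamma=c$. Parts (ii) and (iii) are proved in Appendix~\ref{app:fb}.
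\end{proof}

The protocol behind (ii) and (iii) screens all pixels without idlers, and gives idlers only to those whose statistics depart from the background. A target can avoid receiving an idler only by imitating the background, which costs the exponent $\xs$. Except with negligible probability, only a bounded number of pixels receive idlers. Any positive quantum capacity, however small, is then enough to send those idlers through the rest of a large pattern.

\subsection{Additive-Noise Patterns}

For the additive-noise channels studied in Ref.~\cite{HP2}, both thresholds are explicit when the target is the less noisy channel.

\begin{corollary}\label{cor:add}
Let $\tau=1$ and $0<\nu_T<\nu_B$. The assistance needed to approach $\xi_\infty$ as $m\to\infty$ is as follows.
\begin{center}\upshape
\begin{tabular}{c|c|c}
Background&Block protocols&Feedback protocols\\ \hline
$\nu_B\le1/e$&none&none\\
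$1/e<\nu_B<1/2$&\ $\log_2(e\nu_B)$ ebits per channel use\ &none\\
$\nu_B\ge1/2$&$\log_2(e\nu_B)$ ebits per channel use&\ non-zero, but independent of $m$
\end{tabular}
\end{center}
In the last entry, the number of idlers may depend on the tolerated loss of exponent. The block column also holds for $\nu_T>\nu_B$.
\end{corollary}

\begin{proof}
It suffices to show that $\xs\ge\xi_\infty$. Put $\lambda=\nu_B/\nu_T>1$. Homodyne detection of a strongly squeezed vacuum gives centred Gaussian outcomes with variances tending to $\nu_B$ and $\nu_T$. Hence
\begin{equation}
\xs-\xi_\infty\ge\frac{\lambda-1-\ln\lambda}{2}-2\ln\frac{1+\lambda}{2\sqrt\lambda}.
\end{equation}
The right-hand side vanishes at $\lambda=1$ and has derivative $(\lambda-1)^2/[2\lambda(1+\lambda)]\ge0$.
\end{proof}

In the middle row, idler-free feedback strictly outperforms every idler-free block protocol for large $m$, even though block protocols may measure all their outputs jointly.

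\section{Conclusion and Outlook\label{sec:out}}

We have found when idlers can be removed from environment localisation without loss of error exponent, for large patterns and unconstrained energy. For block protocols, both the threshold and the idler cost beyond it are set by the Holevo--Werner coherent information. With classical feedback the threshold moves to antidegradability, provided that $\xs\ge\xi_\infty$.

Several questions remain. Our converses do not cover probes that entangle different uses of the same pixel, or protocols that pass quantum information between rounds. We have not evaluated $\xs$ in general, so the feedback criterion is not explicit for every pair of channels. We also do not know the exact idler-free exponents beyond the two thresholds. Finally, our probes rely on random coding and give no practical bound on the pattern size. Explicit constructions, perhaps from multimode grid states, would be valuable.

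\appendix

\section{Proof of Lemma~\ref{lem:ent}\label{app:ent}}

Let $\ell=|s|$, and let $O$ and $E$ denote all outputs and all environments. We compare the signal marginal $\psi_A$ with the noisy input $\tilde\psi=\mc N_L^{\otimes\ell}(\psi_A)$. All entropies below are finite, because the energies are finite. We shall prove that
\begin{align}
S(E)_{\tilde\psi}&\le S(E)_\psi+\sum_{k,\mu}g(L\delta_{k,\mu}),\label{eq:up}\\
S(E)_{\tilde\psi}&\ge S(O)_\psi+\ell r_L.\label{eq:low}
\end{align}
Since $\Psi$ is pure, $S(E)_\psi=S(OR)_\psi\le S(O)_\psi+S(R)$. The lemma follows from these three inequalities and the concavity of $g$.

\subsection{Upper Bound}

Label the pairs $(k,\mu)$ by $j$. The state $\tilde\psi$ is obtained by applying the displacements $e^{iX_ja_j}$, where the $X_j$ are independent centred Gaussians of variance $L$. On $E$ these act as $e^{iX_jh_j}$, and they commute up to phases. By the chain rule and independence,
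\begin{equation}
S(E)_{\tilde\psi}-S(E)_\psi=I(X:E)\le\sum_jI(X_j:E\,|\,X_{\ne j}).
\end{equation}
The $j$th term is the Holevo information of the states $e^{ixh_j}\Psi_Ee^{-ixh_j}$, with $x$ distributed as $X_j$. For any bounded self-adjoint $Y$ on $OR$, these states are the marginals of the pure states $e^{ix(h_j-Y)}\Psi$. The term is therefore at most the entropy of the mixture of these pure states.

Let $\pi$ be the spectral measure of $h_j-Y$ in $\Psi$. On $L^2(\pi)$ the mixture has the kernel $e^{-L(y-y')^2/2}$, which is the overlap of the coherent states $|\sqrt Ly\rangle$ and $|\sqrt Ly'\rangle$. It thus has the same non-zero spectrum as $\int d\pi(y)\,|\sqrt Ly\rangle\langle\sqrt Ly|$. This one-mode state has mean photon number $L\|(h_j-Y)\Psi\|^2$, so its entropy is at most $g$ of that number. Optimising $Y$ proves Eq.~(\ref{eq:up}).

\subsection{Lower Bound}

The environment of a pixel can make a noisy measurement of the input. For $\tau\ne1$ it heterodynes the port $d$. For $\tau=1$ it measures the two momenta conjugate to $z$, which the interaction shifts by the quadratures of $a$. After a fixed real-linear map, the outcome is $a$ plus independent isotropic Gaussian noise. Preparing the coherent state with this amplitude defines a channel on the environment whose output is $\mc N_{L_0}$ applied to the input, for a constant $L_0$.

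For $L\ge1$, the state $\tilde\psi$ is $\theta_{L-1}^{\otimes\ell}$ displaced by a random vector $Z$, whose law is the Husimi function of $\psi_A$. Write $S_L$ for the entropy of one environment when the input is $\theta_{L-1}$. Displacement covariance and data processing give
\begin{equation}
S(E)_{\tilde\psi}=\ell S_L+I(Z:E)\ge\ell S_L+S\big(\mc N_{L+L_0}^{\otimes\ell}(\psi_A)\big)-\ell g(L-1+L_0).
\end{equation}
For large $L$, the channel $\mc N_{L+L_0}$ equals the background channel followed by a Gaussian channel of transmissivity $1/\tau$ and noise $L+L_0-\nu_B/\tau$. By (F2), the middle term is at least $S(O)_\psi-\ell\ln\tau$. This proves Eq.~(\ref{eq:low}) with
\begin{equation}
r_L=S_L-g(L-1+L_0)-\ln\tau.
\end{equation}
The output entropy for the input $\theta_{L-1}$ is $g(\tau L+O(1))=g(L-1+L_0)+\ln\tau+o(1)$. Hence $r_L\to r_*$ by (F1).

\section{Proof of Lemma~\ref{lem:gap}\label{app:gap}}

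In this appendix, $c$ and $C$ are positive constants that depend only on $\tau,n_B,n_T$ and may change from line to line. Put $W=w_i-w_j$, with $w_j=0$ if $j$ is outside the domain. Let $\epsilon$ be any number larger than the left-hand side of Eq.~(\ref{eq:gap}).

\subsection{Estimating the Likelihood Ratio}

We use a resolvent representation, as in stability proofs for data processing~\cite{Petz,CV}. Let $\psi_u$ be the pure state after the channels, given the configuration $u$. Its marginal on $OR$ averages to $\omega$ under $q$ and to $\rho$ under $p$. For $t>0$, define
\begin{equation}
H_t=\sup_X\big[2\operatorname{Re}\Tr\omega X-\Tr\omega X^\dagger X-t\Tr\rho XX^\dagger\big],
\end{equation}
where $X$ ranges over bounded operators on $OR$. Diagonalise $\omega=\sum_a\lambda_a|a\rangle\langle a|$ and $\rho=\sum_b\mu_b|b\rangle\langle b|$. Optimising each entry $\langle b|X|a\rangle$ gives $H_t=\sum_{a,b}|\langle a|b\rangle|^2\lambda_a^2/(\lambda_a+t\mu_b)$, and so
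\begin{equation}
Q_\alpha(\omega\|\rho)=\frac{\sin\pi(\alpha-1)}{\pi}\int_0^\infty t^{\alpha-2}H_t\,dt.
\end{equation}
The same formula holds for $Q_\alpha(q\|p)$, with $\int q^2/(q+tp)$ in place of $H_t$. Put $x_t=q/(q+tp)$. Completing the square for each $u$ shows that
\begin{equation}
\Delta_t:=\int\frac{q^2}{q+tp}-H_t=\inf_X\int\Big[q\,\|(X-x_t)\psi_u\|^2+tp\,\|(X^\dagger-x_t)\psi_u\|^2\Big]\ge0.
\end{equation}
Keeping only $1\le t\le2$, and using that $Q_\alpha(q\|p)$ is bounded for $\alpha\le3/2$, we find
\begin{equation}
\frac{\alpha-1}{\pi}\int_1^2\Delta_t\,dt\le Q_\alpha(q\|p)-Q_\alpha(\omega\|\rho)\le C(\alpha-1)\epsilon.
\end{equation}
Hence $\Delta_t\le C\epsilon$ for some $t\in[1,2]$. The Hermitian part $Y$ of a nearly optimal $X$ then satisfies
\begin{equation}
\int\min\{q,p\}\,\|(Y-x_t)\psi_u\|^2\le C\epsilon.\label{eq:Y}
\end{equation}

\subsection{Estimating the Noise Energy}

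The ratio $p/q$ is a constant times $e^{\pm(\beta_B-\beta_T)W/2}$. Thus $x_t=\phi(W)$ for a strictly monotone function $\phi$, with $|\phi'|\ge ce^{-C\Lambda}$ on $[-\Lambda,\Lambda]$. Define a bounded observable $\hat W$ by clipping $Y$ to the interval $\phi([-\Lambda,\Lambda])$ and applying $\phi^{-1}$.

Let $\pi_0$ be the all-background law of $u$. Let $\pi_1$ be the same law with $n_B$ replaced by $n_B+1$ at pixel $i$. Where $w_i+w_j\le\Lambda$, we have
\begin{equation}
\|(\hat W-W)\psi_u\|\le Ce^{C\Lambda}\|(Y-x_t)\psi_u\|,\qquad \pi_0,\pi_1\le Ce^{C\Lambda}\min\{q,p\}.
\end{equation}
Elsewhere $\|(\hat W-W)\psi_u\|\le2(w_i+w_j)$, which has exponential tails. By Eq.~(\ref{eq:Y}), the mean squared error under either law is at most $Ce^{C\Lambda}\epsilon+Ce^{-c\Lambda}$. Take $\Lambda$ to be a small multiple of $\ln(1/\epsilon)$, or take $\hat W=0$ if $\epsilon\ge1$. For some $\kappa\ge1$, this gives
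\begin{equation}
\int\pi_l\,\|(\hat W-W)\psi_u\|^2\le C\epsilon^{1/\kappa},\qquad l=0,1.\label{eq:W}
\end{equation}

\subsection{Estimating the Quadratures}

Noise of mean $n_B+1$ is noise of mean $n_B$ displaced by an independent complex Gaussian $v$ with $\E|v|^2=1$. The quadratures $v^{(1)}$ and $v^{(2)}$ are independent standard Gaussians. The substitution $z_i\to z_i+v$ displaces the output $b_i$ by $f(v)$, and so replaces $\hat W$ by a displaced observable $\hat W_v$, which still acts on $OR$. Regarding $W$ as an operator on the incoming noise, Eq.~(\ref{eq:W}) for $l=1$ becomes
\begin{equation}
\E_v\Big\|\Big(\hat W_v-W-v^{(1)}z_i^{(1)}-v^{(2)}z_i^{(2)}-|v|^2\Big)\Psi\Big\|^2\le C\epsilon^{1/\kappa}.
\end{equation}
Multiply the vector inside the norm by $v^{(\mu)}$ and average over $v$. The result is $(Y_\mu-z_i^{(\mu)})\Psi$, where $Y_\mu=\E_v[v^{(\mu)}\hat W_v]$ is bounded and self-adjoint. By the Cauchy--Schwarz inequality,
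\begin{equation}
\|(Y_\mu-z_i^{(\mu)})\Psi\|^2\le C\epsilon^{1/\kappa}.
\end{equation}
By Eq.~(\ref{eq:h}), $h_i^{(\mu)}$ is a fixed linear combination of $z_i^{(\mu)}$ and $b_i^{(\mu)}$. The latter acts on $O$, and its spectral truncations approximate it on $\Psi$ because the energy is finite. Hence $\delta_i\le C\epsilon^{1/\kappa}$, which proves Eq.~(\ref{eq:gap}).

\subsection{Antidegradable Backgrounds}

Suppose that there is no idler and that the background is antidegradable. Let $\varrho_0$ and $\varrho_1$ be the output states under $\pi_0$ and $\pi_1$. Then $\varrho_1$ is the all-background output when input $i$ is displaced by $f(v)/\sqrt\tau$, averaged over $v$.

For every bounded self-adjoint $Y'$ on $O$, we have $\|(e^{ix(h_i^{(\mu)}-Y')}-1)\Psi\|\le|x|\,\|(h_i^{(\mu)}-Y')\Psi\|$. The input displacement $e^{ixa_i^{(\mu)}}$ therefore changes the state of $E$ by at most $2|x|\sqrt{\delta_{i,\mu}}$ in trace norm. By antidegradability, it changes the state of $O$ by no more. Hence
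\begin{equation}
\|\varrho_1-\varrho_0\|_1\le C\sqrt{\delta_i}\le C\epsilon^{1/(2\kappa)}.
\end{equation}
On the other hand, $w_i$ is stochastically larger under $\pi_1$, so the means of $\tanh W$ under $\pi_1$ and $\pi_0$ differ by a positive constant. Since $\tanh$ is $1$-Lipschitz, Eq.~(\ref{eq:W}) gives
\begin{equation}
\|\varrho_1-\varrho_0\|_1\ge\Tr[(\varrho_1-\varrho_0)\tanh\hat W]\ge c-C\epsilon^{1/(2\kappa)}.
\end{equation}
Together these bounds keep $\epsilon$ above a positive constant, which completes the proof.

\section{Proofs of Lemmas~\ref{lem:score} and~\ref{lem:merge}\label{app:read}}

\subsection{Reading with a TMSV}

Let $a'$ be the idler of a TMSV with $N$ signal photons. The operator $a-a'^\dagger$ has commuting Gaussian quadratures, whose variances vanish as $N\to\infty$. The receiver has access to
\begin{equation}
b-\sqrt\tau\,a'^\dagger=f(z)+\sqrt\tau\,(a-a'^\dagger).
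\end{equation}
For $\tau=1$ the quadratures of this operator commute, and measuring them returns $z$ up to a vanishing error. For $\tau\ne1$, dividing by $\sqrt{|1-\tau|}$ gives the annihilation or creation operator of a mode. This is the noise mode up to a vanishing random displacement, so counting its photons returns $w$ with probability tending to one.

\subsection{Scores}

The function $\frac12\ln(P_T/P_B)$ is affine in $w$. Extend it to the real line, and let $\sigma$ be this function clipped to a bounded interval. By dominated convergence, the interval can be chosen so that $\E_{P_B}e^{\sigma}$ and $\E_{P_T}e^{-\sigma}$ are at most $Fe^{\epsilon/2}$. Since $w_i$ and $w_j$ are independent, this proves Lemma~\ref{lem:score} for exact readings, with $\epsilon/2$ in place of $\epsilon$.

Given $u$, the law of the outcomes does not depend on the target. An event of all-background probability at most $\eta$ therefore has probability at most $\lambda\eta+P_T(P_T/P_B>\lambda)$ when a target is present, for every $\lambda>0$. Thus $\hat w_k-w_k\to0$ in probability as $\eta\to0$, uniformly in the probe and the target position. As $\sigma$ is bounded and Lipschitz, Lemma~\ref{lem:score} follows.

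\subsection{Compressing the Idlers}

We adapt the random-measurement argument of state merging~\cite{HOW}. By (F1), we can choose $N$ and $\epsilon>0$ such that a TMSV $(\eta/2)$-reads a pixel and $r>S_E-S_O+3\epsilon$, where $S_E$ and $S_O$ are the environment and output entropies for the input $\theta_N$. Let $\Phi$ be the pure state of idlers $R'$, outputs $O$ and environments $E$ when $m$ such TMSVs probe background channels.

Let $k=\lfloor e^{rm}\rfloor$, and let $G:R'\to R=\mathbb C^k$ be a matrix of independent centred complex Gaussians of variance $1/k$. For any vector $\Phi'$ on $R'OE$, the vector $G\Phi'$ is almost surely well defined, and its marginal on $E$ has mean $\Phi'_E$. The Gaussian fourth-moment formula gives
\begin{equation}
\E\|(G\Phi')_E-\Phi'_E\|_2^2=k^{-1}\Tr(\Phi'_{R'E})^2=k^{-1}\Tr(\Phi'_O)^2.
\end{equation}
Take $\Phi'=(\Pi_O\otimes\Pi_E)\Phi$, where $\Pi_O$ and $\Pi_E$ are typical projectors. Then $\|\Phi-\Phi'\|\to0$, $\operatorname{rank}\Pi_E\le e^{m(S_E+\epsilon)}$ and $\Phi'_O\le e^{-m(S_O-\epsilon)}$. Therefore
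\begin{equation}
\E\|(G\Phi)_E-\Phi_E\|_1\le4\|\Phi-\Phi'\|+\big(k^{-1}e^{m(S_E-S_O+2\epsilon)}\big)^{1/2}\longrightarrow0.
\end{equation}

Applying $G$ to the idlers of the $m$ input TMSVs gives a vector whose expected signal energy is $mN$, so its energy is almost surely finite. Fix a $G$ with finite energy and with $\|(G\Phi)_E-\Phi_E\|_1=o(1)$, and take the normalised vector as the probe. By Uhlmann's theorem, a channel from $RO$ to $R'O$ brings the global state, including $E$, within $o(1)$ of $\Phi$. The receiver applies this channel and then the TMSV measurements. Each $w_k$ can be measured on $E$, so the joint law of readings and noise energies is within $o(1)$ of the ideal one. This proves Lemma~\ref{lem:merge}.

\section{Feedback Bounds\label{app:fb}}

\subsection{Upper Bound by the Screening Exponent}

Consider an idler-free feedback protocol with answer $\hat k$. Let $\mathbb P_0$ be the law of its transcript when there is no target, let $\mathbb P_k$ be the law for a target at $k$, and put $L_k=\ln(d\mathbb P_0/d\mathbb P_k)$. Every round is a screening test, so the chain rule gives $\sum_k\E_0L_k\le mM\xs$. Also $\E_0[-L_{\hat k}]\le\ln\E_0\sum_ke^{-L_k}=\ln m$. By Jensen's inequality,
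\begin{equation}
m\perr=\E_0\sum_{k\ne\hat k}e^{-L_k}\ge(m-1)\exp\Big(-\frac{mM\xs+\ln m}{m-1}\Big).
\end{equation}
Thus $\xf(m,0)\le m\xs/(m-1)$. Together with the ultimate limit, this is the upper bound in Theorem~\ref{th:fb}(ii).

\subsection{A Protocol with Few Idlers}

Put $\zeta=\min\{\xi_\infty,\xs\}-2\epsilon$, which we may assume to be positive. Choose a screening test on $\ell$ pixels, with finitely many outcomes, such that $D(p_0\|p_k)>\zeta+\epsilon$ for every $k$. This is possible because finite partitions approximate relative entropy, and a random cyclic shift equalises the terms of Eq.~(\ref{eq:scr}).

A screened pixel $k$ receives the score $X_k=\frac12\ln(p_k/p_0)$. This is bounded, because the laws have the same support, and its mean under $p_0$ is below $-(\zeta+\epsilon)/2$. A read pixel receives the score of Lemma~\ref{lem:score}, for which $Fe^\epsilon\le e^{-\zeta/2}$.

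Fix $J\ge3$. By discarding fewer than $J^2$ rounds, assume that $J^2$ divides $M$. The protocol is as follows.
\begin{enumerate}
\item Split the pixels into cells of size $\ell$. Any remaining pixels form one smaller cell, which is \emph{flagged} from the start.
\item Distribute the cells evenly among $J$ groups. In round $t$, group $t\bmod J$ \emph{rests} and its pixels score zero. Split the rounds into $J$ equal epochs. Each cell is then active in $H=(M/J)(1-1/J)$ rounds of each epoch.
\item In each round, screen every active unflagged cell, and $\eta$-read every pixel of an active flagged cell using a TMSV.
\item At the end of an epoch, permanently flag each unflagged cell in which some pixel scored more than $-\zeta H/2$ during that epoch. Abort if more than $K_0+1$ cells are flagged.
\item Answer with the pixel of highest total score.
\end{enumerate}
At most $K=(K_0+1)\ell$ idlers are used in any round.

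An abort requires at least $K_0$ target-free cells to be flagged by screening. By Hoeffding's inequality, this happens to a given cell in a given epoch with probability at most $\ell e^{-cH}$, where $c>0$ depends only on the test and on $\epsilon$. The screening outcomes of different cells may be sampled independently in advance. The abort probability is therefore at most $(mJ\ell e^{-cH})^{K_0}$. Choosing $K_0\ge2J\xi_\infty/c$, independently of $m$, makes its exponent larger than $\xi_\infty$.

Now let the target be $i$, and fix $j\ne i$. Write $Y_k$ for the score of pixel $k$ in an epoch. The probability that the protocol does not abort and $j$ scores at least as much as $i$ is bounded by the expectation, on the event of no abort, of the product of $e^{Y_j-Y_i}$ over the epochs. Split this expectation according to the epochs, if any, at whose ends the cells of $i$ and $j$ are flagged. There are at most $(J+2)^2$ cases.

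Consider one epoch, conditioned on the past. The screened cells are independent of one another and of the readings. By Lemma~\ref{lem:score}, each of $i$ and $j$ that is already flagged contributes a factor of at most $e^{-\zeta H/2}$. In a screened cell containing $i$, the true law has density $e^{2Y_i}$ with respect to the all-background law. A screened cell containing only $i$, only $j$, or both therefore contributes
\begin{equation}
\E_0[e^{Y_i}\mathbf 1],\qquad\E_0[e^{Y_j}\mathbf 1],\qquad\text{or}\qquad\E_0[e^{Y_i+Y_j}\mathbf 1],
\end{equation}
where $\mathbf 1$ indicates the prescribed flagging outcome. Each of these is at most one, by the Cauchy--Schwarz inequality and $\E_0e^{2Y_k}=1$. If the cell stays unflagged, all its scores satisfy $Y_k\le-\zeta H/2$, and again each of $i$ and $j$ contributes at most $e^{-\zeta H/2}$.

Thus every epoch contributes at most one, and all but at most two epochs contribute at most $e^{-\zeta H}$. It follows that
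\begin{equation}
\perr\le m(J+2)^2e^{-\zeta M(1-1/J)(1-2/J)}+(mJ\ell e^{-cH})^{K_0}.
\end{equation}
Taking $\epsilon$ small and $J$ large proves Theorem~\ref{th:fb}(iii).

\subsection{Removing the Remaining Idlers}

Suppose that $\nu_B<\tau/2$. Choose the TMSVs, truncated to finite Schmidt rank, so that each $(\eta/2)$-reads its pixel. The at most $K$ idlers of a round then occupy a space of fixed finite dimension. By (F3), some finite-energy code on a fixed number $m_0$ of background channels transmits this space with error at most $\eta/2$ in trace distance.

For large $m$, each resting group contains at least $m_0$ pixels. Send the encoded idlers through these pixels, and decode them as part of the measurement of the same round. The protocol is now idler-free, and it still $\eta$-reads the active flagged pixels. The target may be among the pixels that carry the code, but Lemma~\ref{lem:score} allows this, since its hypothesis concerns only the all-background pattern. The screened cells remain independent of the readings. The preceding error bound therefore holds unchanged, which proves the lower bound in Theorem~\ref{th:fb}(ii).

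\begin{thebibliography}{99}
\bibitem{ZP} Q. Zhuang and S. Pirandola, Entanglement-enhanced testing of multiple quantum hypotheses, Commun. Phys. \textbf{3}, 103 (2020).
\bibitem{PZP} J. L. Pereira, Q. Zhuang, and S. Pirandola, Optimal environment localization, arXiv:2009.10094.
\bibitem{TW} M. Takeoka and M. M. Wilde, Optimal estimation and discrimination of excess noise in thermal and amplifier channels, arXiv:1611.09165.
\bibitem{PBZP} J. L. Pereira, L. Banchi, Q. Zhuang, and S. Pirandola, Idler-free channel position finding, arXiv:2010.10547.
\bibitem{HP1} C. Harney and S. Pirandola, Idler-free multi-channel discrimination via multipartite probe states, arXiv:2010.12354.
\bibitem{HP2} C. Harney and S. Pirandola, Analytical bounds for dynamic multi-channel discrimination, arXiv:2101.10694.
\bibitem{Mele} F. A. Mele, G. Catalano, M. Fanizza, V. Giovannetti, and L. Lami, Bosonic quantum communication beyond the thermal threshold, arXiv:2607.27449.
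\bibitem{Ahmed} R. G. Ahmed, S. Bhalerao, S. Lee, F. Leditzky, D. Leung, L. Schaeffer, and G. Smith, Quantum capacity of qubit channels in Gaussian-land, arXiv:2612.35474.
\bibitem{HOW} M. Horodecki, J. Oppenheim, and A. Winter, Quantum state merging and negative information, Commun. Math. Phys. \textbf{269}, 107 (2007).
\bibitem{HW} P. Hayden and A. Winter, Weak decoupling duality and quantum identification, IEEE Trans. Inf. Theory \textbf{58}, 4914 (2012).
\bibitem{DTW} K. Duivenvoorden, B. M. Terhal, and D. Weigand, Single-mode displacement sensor, arXiv:1603.02242.
\bibitem{HaPr} J. Harrington and J. Preskill, Achievable rates for the Gaussian quantum channel, Phys. Rev. A \textbf{64}, 062301 (2001).
\bibitem{ZMJ} S. Zhou, A. G. Manes, and L. Jiang, Achieving metrological limits using ancilla-free quantum error-correcting codes, arXiv:2303.00881.
\bibitem{NAV} S. Nitinawarat, G. K. Atia, and V. V. Veeravalli, Controlled sensing for multihypothesis testing, IEEE Trans. Autom. Control \textbf{58}, 2451 (2013).
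\bibitem{Oh} C. Oh \emph{et al.}, Entanglement-enabled advantage for learning a bosonic random displacement channel, Phys. Rev. Lett. \textbf{133}, 230604 (2024).
\bibitem{ParkOh} S. Park and C. Oh, Exponential quantum advantage in stationary signal sensing, arXiv:2610.14424.
\bibitem{HoWe} A. S. Holevo and R. F. Werner, Evaluating capacities of bosonic Gaussian channels, Phys. Rev. A \textbf{63}, 032312 (2001).
\bibitem{Hol} A. S. Holevo, The entropy gain of infinite-dimensional quantum evolutions, Dokl. Math. \textbf{82}, 730 (2010).
\bibitem{LKAW} L. Lami, S. Khatri, G. Adesso, and M. M. Wilde, Extendibility of bosonic Gaussian states, Phys. Rev. Lett. \textbf{123}, 050501 (2019).
\bibitem{Petz} D. Petz, Quasi-entropies for states of a von Neumann algebra, Publ. Res. Inst. Math. Sci. \textbf{21}, 787 (1985).
\bibitem{CV} E. A. Carlen and A. Vershynina, Recovery and the data processing inequality for quasi-entropies, IEEE Trans. Inf. Theory \textbf{64}, 6929 (2018).
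\end{thebibliography}

\end{document}
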